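# A Short Proof of Convergence for the Cascade of Tree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tafaghodi Khajavi and Kuh approximate a Gaussian distribution by a cascade of linear transformations, each obtained from the Chow-Liu tree of the current residual. Their main theorem says that the Kullback-Leibler (KL) divergence of the approximation decreases and converges, and they conjecture that the limit is zero.

We prove the theorem from one identity. Taking the logarithm of the product that defines a tree density shows that each stage lowers the divergence by a sum of nonnegative terms, one per node and one per edge. No covariance selection rule, trace identity, determinant formula or Pythagorean identity is needed. A few more lines prove the conjecture for every choice of decomposition matrices. The same identity also gives a geometric rate.

## I. Introduction

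Inference on a tree is cheap, and the best tree approximation of a distribution can be found with the algorithm of Chow and Liu [2]. One tree is often too coarse, however. Tafaghodi Khajavi and Kuh [1] (see also [3]) therefore fit a tree, whiten the data with a square root of the fitted covariance matrix, and repeat on the residual. They prove that the KL divergence of the resulting model decreases to a finite limit [1, Theorem 3], and conjecture that this limit is zero [1, Conjecture 1]. Their proof passes through two lemmas, which use Dempster's covariance selection rules [4] and a Pythagorean identity for the KL divergence.

The closest other work is that of Detherage and Shah [5], who orthogonalize unit vectors by Gram-Schmidt steps on random pairs or along random forests. They do not discuss the cascade. Nevertheless, their equation (24), read for Gram matrices, is the case of our Lemma 1 in which tree-ordered Cholesky factors are used, and that case of the conjecture can be deduced from their estimates. Their argument uses triangular updates and unit variances, whereas the theorem of [1] allows any square root.

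Our purpose is to prove the general theorem directly. The ideas we use are classical. Expanding the expected logarithm of a tree density into mutual informations is the calculation of Chow and Liu [2], which we carry out in full. Identifying the limit of a greedy method from the fact that its gains tend to zero is familiar from projection pursuit [6] and iterative Gaussianization [7], [8]. Our contribution is to observe that the first idea replaces the lemmas of [1], and that the second then settles the conjecture.

Section II recalls the tree approximation. Section III contains the whole proof of the theorem and of the conjecture. Section IV gives supplementary results on the algorithm, with proofs in the appendices. Section V compares the proof with the earlier ones, and Section VI concludes.

*Notation:* The node set is $\mathcal V=\{1,\dots,n\}$. Gaussian vectors have zero mean and positive definite covariance. We write $|\cdot|$ for the determinant of a matrix and $\operatorname{tr}$ for its trace. A density $f$ has one- and two-variable marginals $f_v$ and $f_{uv}$. The vector $W\sim\mathcal N(0,\mathbf I)$ has density $\varphi=\prod_v\varphi_v$. Logarithms are natural.

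## II. Gaussian Tree Approximation

### A. Tree approximation of a Gaussian density

**Definition 1.** The KL divergence between densities $f$ and $g$ is
$$\mathcal D(f\|g)=\mathbb E\log\frac{f(Z)}{g(Z)},\qquad Z\sim f .$$

It is nonnegative and vanishes only when $f=g$. Every log-density below is a quadratic polynomial, so all expectations are finite.

**Definition 2.** Let $f$ be the density of $\mathcal N(0,\boldsymbol\Delta)$ and let $\mathcal T$ be a spanning tree on $\mathcal V$. The approximation of $f$ on $\mathcal T$ is
$$f_{\mathcal T}=\prod_{uv\in\mathcal T}\frac{f_{uv}}{f_uf_v}\;\prod_{v\in\mathcal V}f_v. \tag{1}$$
A *Chow-Liu tree* of $\boldsymbol\Delta$ is any $\mathcal T$ that minimizes $\mathcal D(f\|f_{\mathcal T})$.

If $\mathcal T$ is rooted at $r$ and $\pi(v)$ denotes the parent of $v$, then (1) becomes a product of conditional densities,
$$f_{\mathcal T}=f_r\prod_{v\ne r}f_{v\mid\pi(v)}. \tag{2}$$
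Hence $f_{\mathcal T}$ is itself a zero-mean Gaussian density.

### B. The tree model as a transformation

Let $\boldsymbol\Sigma_{\mathcal T}$ be the covariance matrix of $f_{\mathcal T}$. A *decomposition matrix* is any square $\mathbf C$ with $\mathbf C\mathbf C^T=\boldsymbol\Sigma_{\mathcal T}$. Equivalently, $\mathbf CW$ has density $f_{\mathcal T}$. The next section uses no other property of $\mathbf C$.

## III. Convergence of the Cascade of Tree Decompositions

Let $X\sim\mathcal N(0,\boldsymbol\Sigma)$ be the vector to be approximated.

**Definition 3.** A *cascade* starts from $\boldsymbol\Delta_0=\boldsymbol\Sigma$ and $\mathbf M_0=\mathbf I$. Stage $i\ge1$ approximates $\mathcal N(0,\boldsymbol\Delta_{i-1})$ on a tree $\mathcal T_i$, takes a decomposition matrix $\mathbf C_i$ of this approximation, and sets
$$\boldsymbol\Delta_i=\mathbf C_i^{-1}\boldsymbol\Delta_{i-1}\mathbf C_i^{-T},\qquad \mathbf M_i=\mathbf M_{i-1}\mathbf C_i .$$
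The $i$-th model is $\mathbf M_iW$, and its error is $D_i=\mathcal D(f_X\|f_{\mathbf M_iW})$. In a *Chow-Liu cascade*, each $\mathcal T_i$ is a Chow-Liu tree of $\boldsymbol\Delta_{i-1}$.

The Chow-Liu cascade is the construction of [1]. The matrix $\boldsymbol\Delta_i$, called there the symmetric correlation approximation matrix, is the covariance of the residual $Z_i=\mathbf M_i^{-1}X$.

**Lemma 1 (Gain of one stage).** *In any cascade, let $f$ be the density of $Z_{i-1}$. Then*
$$D_{i-1}-D_i=\sum_{uv\in\mathcal T_i}\mathcal D(f_{uv}\|f_uf_v)+\sum_{v\in\mathcal V}\mathcal D(f_v\|\varphi_v). \tag{3}$$

*Proof.* The vectors $Z_{i-1}$, $W$ and $\mathbf C_iW$ have densities $f$, $\varphi$ and $f_{\mathcal T_i}$. Multiplication by $\mathbf M_{i-1}$ sends them to $X$, the old model and the new model. The Jacobian cancels in a ratio of densities, so
$$D_{i-1}=\mathcal D(f\|\varphi),\qquad D_i=\mathcal D(f\|f_{\mathcal T_i}). \tag{4}$$
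Subtracting and substituting (1) gives
$$D_{i-1}-D_i=\mathbb E_f\log\frac{f_{\mathcal T_i}}{\varphi}=\sum_{uv\in\mathcal T_i}\mathbb E_f\log\frac{f_{uv}}{f_uf_v}+\sum_{v}\mathbb E_f\log\frac{f_v}{\varphi_v}.\qquad\blacksquare$$

The next statement is [1, Theorem 3], together with the equality case of [1, Lemma 2].

**Theorem 2 (Convergence of the cascade).** *In a Chow-Liu cascade, $D_i$ is nonincreasing and converges to a finite value. Moreover, $D_i<D_{i-1}$ unless $\boldsymbol\Delta_{i-1}=\mathbf I$.*

*Proof.* Every term of (3) is nonnegative, so $0\le D_i\le D_{i-1}$ and the sequence converges.

By (4), a Chow-Liu tree minimizes $D_i$, so it maximizes the sum (3) over all trees. Every pair of nodes is an edge of some spanning tree. Hence, for all $u\neq v$,
$$\mathcal D(f_{uv}\|f_uf_v)\le D_{i-1}-D_i,\qquad \mathcal D(f_v\|\varphi_v)\le D_{i-1}-D_i. \tag{5}$$
If $D_i=D_{i-1}$, the coordinates of $Z_{i-1}$ are therefore standard normal and pairwise independent, so $\boldsymbol\Delta_{i-1}=\mathbf I$. $\blacksquare$

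This completes the proof of the main theorem. To identify the limit, we use the standard Gaussian formulas. If $Z_{i-1}$ has variances $\sigma_v^2$ and correlation coefficients $\rho_{uv}$, then
$$\mathcal D(f_{uv}\|f_uf_v)=-\tfrac12\log(1-\rho_{uv}^2),\qquad \mathcal D(f_v\|\varphi_v)=\tfrac12(\sigma_v^2-1-\log\sigma_v^2), \tag{6}$$
$$D_{i-1}=\mathcal D(f\|\varphi)=\tfrac12\big(\operatorname{tr}\boldsymbol\Delta_{i-1}-n-\log|\boldsymbol\Delta_{i-1}|\big). \tag{7}$$

**Theorem 3 (Conjecture 1 of [1]).** *In a Chow-Liu cascade, $\boldsymbol\Delta_i\to\mathbf I$ and $D_i\to0$.*

*Proof.* Since $D_i$ converges, $D_{i-1}-D_i\to0$. By (5) and (6), every $\rho_{uv}$ tends to $0$ and every $\sigma_v^2$ tends to $1$. Thus $\boldsymbol\Delta_i\to\mathbf I$, and (7) gives $D_i\to0$. $\blacksquare$

**Remark:** The matrix $\boldsymbol\Sigma$ need not be normalized. Ties between trees may be broken arbitrarily, and the kind of decomposition may change from stage to stage.

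**Remark:** When the residual splits into independent blocks, [1] fits a tree to each block. This is covered by Definition 2, because an edge between blocks contributes the factor $1$ to (1). Section II-A of [1] can also be read as allowing only edges of the graphical model of the residual. Appendix C shows that both theorems hold under that reading too.

## IV. Algorithm

### A. The cascade with Cholesky factors

The algorithm of [1] normalizes $\boldsymbol\Sigma$ to have unit diagonal. At each stage it orders the nodes so that every initial segment is connected in the tree. Equivalently, the first node is the root and parents precede their children. It then takes $\mathbf C_i$ to be the lower triangular Cholesky factor in this order.

The remaining results of [1], Theorems 4 to 6, concern this choice. They follow from the standard description of a Gaussian tree by regressions of children on parents (see, e.g., [9]).

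**Theorem 4.** *Let $\boldsymbol\Sigma$ have unit diagonal, and use these Cholesky factors in any cascade.*

*(a) In the chosen order, the lower triangles of $\mathbf C_i^{-1}$ and $\boldsymbol\Sigma_{\mathcal T_i}^{-1}$ have the same zeros.*

*(b) Every $\boldsymbol\Delta_i$ has unit diagonal.*

*(c) If $\mathcal T_i$ is the star centered and rooted at node $i$ for $i=1,\dots,n-1$, then $D_{n-1}=0$.*

*Proof.* See Appendix A. $\blacksquare$

### B. Complexity: the number of stages

Comparing the Chow-Liu tree with the best star, instead of a single edge, makes Theorem 3 quantitative.

**Theorem 5.** *In a Chow-Liu cascade with arbitrary decomposition matrices,*
$$D_{i-1}-D_i\ge\frac{1-e^{-2D_{i-1}}}{2n}, \tag{8}$$
*and consequently*
$$e^{2D_l}-1\le\Big(\frac n{n+1}\Big)^{l}\big(e^{2D_0}-1\big). \tag{9}$$

*Proof.* See Appendix B, which follows the plan of [5, Section 2.1]. $\blacksquare$

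For normalized $\boldsymbol\Sigma$ we have $e^{2D_0}=1/|\boldsymbol\Sigma|$. Since $2D_l\le e^{2D_l}-1$, the error is at most $\delta$ once
$$l\ge(n+1)\log\frac1{2\delta|\boldsymbol\Sigma|}.$$

**Remark:** The constant $1/(2n)$ in (8) is asymptotically best possible. Take $n\ge3$, unit variances, and all correlations equal to $\rho$. As $\rho\downarrow-1/(n-1)$ we have $D_0\to\infty$. By (3) and (6), the first gain tends to $-\frac{n-1}2\log\big(1-(n-1)^{-2}\big)$, which is $(1+o(1))/(2n)$.

### C. Example with five nodes

In the example of [1, Section IV-C], the first residual has unit variances. The edges of the second tree have correlations $0.1$, $0.252$, $-0.533$ and $-0.458$. Equations (3) and (6) give
$$D_1-D_2\approx0.005+0.033+0.167+0.118=0.323 .$$
Up to rounding, this matches the values $D_1=0.375$ and $D_2=0.051$ reported there.

## V. Discussion

The proof in [1] has four ingredients:

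1. the covariance selection rules, which give $\operatorname{tr}\boldsymbol\Delta_i=n$;
2. a log-determinant expression for the error, which depends on that trace identity;
3. the identity $\mathcal D(f\|\varphi)=\mathcal D(f\|f_{\mathcal T})+\mathcal D(f_{\mathcal T}\|\varphi)$, whose verification is left to the reader;
4. invariance of the KL divergence under a linear change of variables.

The proof of Theorem 2 keeps only the last. The other three are avoided because we never evaluate the error itself. We compute only the difference of two consecutive errors, and definition (1) splits that difference into terms involving one or two variables.

These terms also explain the equality case. The argument in [1] shows that a zero gain forces $\boldsymbol\Sigma_{\mathcal T_i}=\mathbf I$. Passing from there to $\boldsymbol\Delta_{i-1}=\mathbf I$ requires the optimality of the tree. Inequality (5) supplies this step, and Theorem 3 is its limiting form.

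The argument of [5] tracks determinants through elementary column operations on unit vectors. To apply it to the cascade, one must first establish the explicit form of the factors, the unit diagonal, and formula (7). Even then it covers only the Cholesky case. Indeed, for orthogonal $\mathbf O$, the matrix $\mathbf C_i\mathbf O$ is another decomposition matrix. It replaces $\boldsymbol\Delta_i$ by $\mathbf O^T\boldsymbol\Delta_i\mathbf O$, which in general does not have unit diagonal. The node terms in (3) account for this.

## VI. Conclusion

A stage of the cascade lowers the error by the mutual informations on its tree edges, plus the divergences of the residual marginals from the standard normal. Nonnegativity of these terms proves the convergence theorem of [1]. Optimality of the tree then shows that the limit is zero and is approached geometrically, for every choice of decomposition. We have not determined whether the bound on the total number of stages is sharp.

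## Appendix A: Proof of Theorem 4

Assume inductively that $\boldsymbol\Delta_{i-1}$ has unit diagonal. Let $r$ be the root of $\mathcal T_i$, put $\rho_v=\rho_{v\pi(v)}$, and define a matrix $\mathbf Q$ by
$$(\mathbf Qz)_r=z_r,\qquad(\mathbf Qz)_v=\frac{z_v-\rho_vz_{\pi(v)}}{\sqrt{1-\rho_v^2}}\quad(v\ne r). \tag{10}$$
Given its parent, coordinate $v$ has law $\mathcal N(\rho_vz_{\pi(v)},1-\rho_v^2)$. So (2) reads $f_{\mathcal T_i}(z)=|\mathbf Q|\,\varphi(\mathbf Qz)$, which means $\boldsymbol\Sigma_{\mathcal T_i}^{-1}=\mathbf Q^T\mathbf Q$. In the chosen order, $\mathbf Q$ is lower triangular with positive diagonal. Uniqueness of the Cholesky factor gives $\mathbf C_i^{-1}=\mathbf Q$, and hence $Z_i=\mathbf QZ_{i-1}$.

(a) Each row of $\mathbf Q$ is supported on a node and its parent. Thus the off-diagonal entries of both $\mathbf Q$ and $\mathbf Q^T\mathbf Q$ vanish away from the tree edges. At position $(v,\pi(v))$ their entries are $-\rho_v/\sqrt{1-\rho_v^2}$ and $-\rho_v/(1-\rho_v^2)$, which vanish together. Both diagonals are positive.

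(b) Evaluated at $Z_{i-1}$, the numerator in (10) has variance $1-\rho_v^2$. So every coordinate of $Z_i$ has variance one, which completes the induction.

(c) This is the modified Gram-Schmidt process. Suppose that before stage $i$ each coordinate $j<i$ is uncorrelated with all the others. By (10), stage $i$ leaves coordinates $1,\dots,i$ unchanged. It replaces each coordinate $v>i$ by a combination of coordinates $v$ and $i$ that is uncorrelated with coordinate $i$. Afterwards each coordinate $j\le i$ is therefore uncorrelated with all the others. Together with (b), this gives $\boldsymbol\Delta_{n-1}=\mathbf I$, and $D_{n-1}=0$ by (7). $\blacksquare$

## Appendix B: Proof of Theorem 5

Let $\mathbf R$ be the correlation matrix of $Z_{i-1}$. Put $J=\sum_v\mathcal D(f_v\|\varphi_v)$ and $s=\sum_u\sum_{v\ne u}\rho_{uv}^2$.

Some node $u$ satisfies $\sum_{v\ne u}\rho_{uv}^2\ge s/n$. The Chow-Liu tree gains at least as much as the star centered at $u$. By (3), (6) and $-\log(1-x)\ge x$,
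$$2(D_{i-1}-D_i)\ge2J+s/n. \tag{11}$$

Next we show that $|\mathbf R|\ge1-s$. This is a slightly weaker form of [5, Lemma 2.2], and it has a short direct proof. We may assume $s<1$. Write the eigenvalues of $\mathbf R$ as $1+\mu_j$, so that $\sum_j\mu_j=0$ and $\sum_j\mu_j^2=s$. Since $e^{-\mu_j}\ge1-\mu_j>0$,
$$|\mathbf R|=\prod_j(1+\mu_j)e^{-\mu_j}\ge\prod_j(1-\mu_j^2)\ge1-s .$$

By (6) and (7), $e^{-2D_{i-1}}=e^{-2J}|\mathbf R|$. Therefore, using (11) in the last step,
$$1-e^{-2D_{i-1}}\le1-e^{-2J}(1-s)\le2J+s\le2n(D_{i-1}-D_i).$$
This is (8).

Finally, put $y=e^{2D_{i-1}}$ and $t=(1-1/y)/n$. Since $0\le t\le1/n$, we have $e^{-t}\le1/(1+t)\le1-nt/(n+1)$. By (8),
$$e^{2D_i}-1\le ye^{-t}-1\le y-1-\frac{y-1}{n+1}=\frac n{n+1}(y-1).$$
Iterating gives (9). $\blacksquare$

## Appendix C: Trees Restricted to the Graphical Model

Suppose stage $i$ optimizes only over the maximal forests of the graph whose edges are the nonzero off-diagonal entries of $\mathbf K=\boldsymbol\Delta_{i-1}^{-1}$. Lemma 1 holds for forests with the same proof, so $D_i$ is nonincreasing and converges. Every edge of the graph lies in a maximal forest, so (5) holds for these edges and for all nodes.

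Let $\varepsilon$ be the largest absolute value of an entry of $\boldsymbol\Delta_{i-1}-\mathbf I$ at a position where $\mathbf K$ is nonzero, including the diagonal. By (5) and (6), $\varepsilon\to0$ as $i\to\infty$, and $\varepsilon=0$ whenever $D_i=D_{i-1}$.

Positive definiteness gives $|K_{uv}|\le(K_{uu}+K_{vv})/2$. Hence
$$\operatorname{tr}\mathbf K-n=\operatorname{tr}\big((\mathbf I-\boldsymbol\Delta_{i-1})\mathbf K\big)\le\varepsilon\sum_{u,v}|K_{uv}|\le n\varepsilon\operatorname{tr}\mathbf K .$$
When $n\varepsilon<1$, this gives $\operatorname{tr}\mathbf K\le n/(1-n\varepsilon)$. Applying $-\log\lambda\le\lambda^{-1}-1$ to the eigenvalues of $\boldsymbol\Delta_{i-1}$ in (7), we obtain
$$2D_{i-1}\le(\operatorname{tr}\boldsymbol\Delta_{i-1}-n)+(\operatorname{tr}\mathbf K-n)\le n\varepsilon+\frac{n^2\varepsilon}{1-n\varepsilon}.$$
Thus $D_i\to0$, and $D_i=D_{i-1}$ forces $D_{i-1}=0$. By (7), $2D_{i-1}$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues of $\boldsymbol\Delta_{i-1}$. So the first conclusion gives $\boldsymbol\Delta_i\to\mathbf I$, and the second gives $\boldsymbol\Delta_{i-1}=\mathbf I$. $\blacksquare$
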